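# Slowly Tapering Bayesian Pyramids: Strict Identifiability with One Pure Child per Latent Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Pyramids explain categorical data through several layers of binary latent variables. Gu and Dunson proved them strictly identifiable when every latent variable has three pure children, so that $K$ latent variables need $3K$ variables below them. Later conditions for general conditional distributions still need more than $2K$. We prove strict identifiability of a larger class of pyramids, in which one pure child per latent variable and $K+O(\sqrt{K\log K})$ children in total suffice. The graphs and widths are unknown, no link function is assumed, and the leading constant is optimal. For logistic layers with designated pure children, we give a necessary and sufficient graphical condition. It shows that exactly $K+3$ binary children are needed when $K\ge2$. If the pure children must also be located, $K+3\lceil\sqrt K\rceil$ children suffice.

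## 1 Introduction

Multilayer latent variable models describe discrete data at several resolutions. Their layers can be interpreted only if the observed distribution determines them. *Strict* identifiability asks for this at every parameter value, whereas *generic* identifiability allows an exceptional null set. The distinction matters because natural configurations, such as equal effects or independent traits, form null sets.

Gu and Dunson (2023, Theorem 4) proved strict identifiability of Bayesian Pyramids with known widths when each latent variable has three children with no other parent. Each layer is then at most a third as wide as the one below. Lee and Gu (2025a,b) weakened this condition, but still use two disjoint groups of $K$ children and a nonempty third group, as required by their applications of Kruskal's (1977) theorem. These results therefore allow only $O(\log p)$ layers above $p$ observed variables.

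We show that geometric tapering is unnecessary. Theorem 2 extends the three-pure-children condition to a hierarchy of conditions and proves that their union defines an identifiable model. Theorems 3 and 4 sharpen this for logistic layers. In the table, a *competitor* is a second model that might produce the same distribution.

| Result | Conditional laws | Competitors | Number of children | $K=100$ |
|---|---|---|---|---|
| Gu and Dunson (2023) | general | any graph, width $K$ | $3K$ | 300 |
| Lee and Gu (2025b) | general | any graph, width $\le K$ | $\ge 2K+1$ | $\ge201$ |
| Theorem 2 | general | any admissible layer, any width | $K+O(\sqrt{K\log K})$ | 170 |
| Theorem 4 | logistic | one pure child each, width $\le K$ | $K+3\lceil\sqrt K\rceil$ | 130 |
| Theorem 3 | logistic | same designated pure children | $K+3$ (optimal) | 103 |

As the table shows, our results for narrow layers concern identifiability within the stated model classes. With three pure children, our argument also recovers uniqueness against arbitrary graphs.

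Section 2 describes the model and related work. Section 3 treats general conditional distributions, and Section 4 treats logistic ones. Section 5 discusses open questions. All proofs are in the Supplement.

## 2 Bayesian Pyramids and Their Layers

### 2.1 The Multilayer Model

Write $[n]=\{1,\dots,n\}$. The observed vector is $y=\alpha^{(0)}\in\prod_{j=1}^p[d_j]$, and $K_0=p$. Above it lie binary vectors $\alpha^{(m)}\in\{0,1\}^{K_m}$ for $m\in[M]$, with joint law

$$
\mathbb P(\alpha^{(M)})\prod_{m=1}^{M}\prod_{j=1}^{K_{m-1}}\mathbb P\big(\alpha^{(m-1)}_j\mid\alpha^{(m)}\big).
$$

Every pattern of every latent layer is assumed to have positive probability. The law of $\alpha^{(M)}$ is otherwise unrestricted. In particular, it may be generated by a categorical root, as in Gu and Dunson (2023).

### 2.2 A Layer as a Latent Class Model

Consider two consecutive levels, with $K$ latent variables and $p$ children. This *layer* consists of weights $\nu_\alpha>0$ for $\alpha\in\{0,1\}^K$, and tables $\lambda_j$. Here $\lambda_j(\alpha)\in\mathbb R^{d_j}$ is the conditional probability vector of child $j$. The law of the children is the tensor

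$$
P=\sum_\alpha\nu_\alpha\,v_{[p]}(\alpha),\qquad v_S(\alpha)=\bigotimes_{j\in S}\lambda_j(\alpha).\tag{1}
$$

The graphical matrix $\mathbf G$ has $g_{jk}=1$ exactly when $\lambda_j$ depends on $\alpha_k$. Put $\mathrm{pa}(j)=\{k:g_{jk}=1\}$. A child is *pure* if it has exactly one parent. A chosen pure child $a(k)$ of $k$ is its *anchor*. Two layers are *equivalent* if they differ only by permuting the latent variables and applying flips $\alpha_k\mapsto1-\alpha_k$.

**Definition 1.**

- (a) An edge $k\to j$ is *strong* if flipping $\alpha_k$ changes $\lambda_j(\alpha)$ for every $\alpha$.
- (b) For nonempty $E\subseteq[K]$, a child is *$E$-pure* if it has exactly one parent in $E$ and the edge from that parent is strong.
- (c) A layer is *regular* if every child whose table takes exactly two values, each on half of the patterns, is pure.

The edge to a pure child is always strong. Regularity excludes tables such as an exclusive-or, which becomes pure after a change of latent coordinates. It follows from the inequality constraint of Gu and Dunson (2023), under which the value $\lambda_j(1,\dots,1)$ occurs on exactly a fraction $2^{-|\mathrm{pa}(j)|}$ of the patterns.

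Many common layers are regular and have only strong edges. Examples are main-effect models with a strictly monotone link, multinomial logit models, and tables that distinguish all parent configurations. In each case a child with several parents has at least three different conditional laws. For these models, all our conditions depend on $\mathbf G$ alone.

### 2.3 Connections to Earlier Work

Allman et al. (2009) developed the use of Kruskal's theorem for latent structure models. Xu (2017) and Lee and Gu (2025a) obtain strict identifiability from two pure children per latent variable and a separation condition on further children. Feldman and Gu (2026) use the same structure for copulas. Lee and Gu (2025b) replace the two identity blocks by triangular blocks, and Zhang et al. (2026) obtain generic identifiability from two blocks with unit diagonals. When all children are pure, three per latent variable are necessary for strict identifiability (Gu, 2022).

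Narrower layers are known to be identifiable in Boolean models (Gu and Xu, 2021; Gu, 2024; see also Lin and Xu, 2026). There, every table of both models takes only two values, arranged by a prescribed Boolean rule. Anchors for binary latent variables are used by Halpern et al. (2015).

Several ingredients of our proofs come from elsewhere. Proposition 1(a) is a minor variant of Lemma 1 of Lee and Gu (2025b). Looking for product vectors in the column space of an unfolding is standard in tensor decomposition (De Lathauwer, 2006). Our combination of small and large parent sets follows the design of locally recoverable codes (Gopalan et al., 2012). The random rows in Proposition 2 are the usual construction of selective families (Clementi et al., 2003). The proof of Theorem 3 uses the local stabilizer of a tensor, familiar in quantum information (Gour and Wallach, 2011), and a form of Goursat's lemma.

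## 3 Identifiability of Slowly Tapering Pyramids

### 3.1 Uniqueness of the Latent Class Representation

We begin with two algebraic properties of (1). Let $U_T$ be the span of the vectors $v_T(\alpha)$.

**Proposition 1.**

- (a) If $S$ contains an $E$-pure child for every nonempty $E\subseteq[K]$, then the $2^K$ vectors $v_S(\alpha)$ are linearly independent.
- (b) Suppose every latent variable has an anchor. Let $k\to j$ be strong, with $j\ne a(k)$, and put $T=\{j\}\cup a(\mathrm{pa}(j))$. If $\bigotimes_{i\in T}u_i$ is a nonzero element of $U_T$, then $u_{a(k)}$ is a multiple of one of the two values of $\lambda_{a(k)}$.

Part (b) lets a single child check the anchors of all its parents at once. This sharing is what reduces the number of children.

**Theorem 1 (Uniqueness of the Latent Classes).** Suppose each $k$ has an anchor $a(k)$ and a strong edge to a child $c(k)\ne a(k)$. Put $T_k=\{c(k)\}\cup a(\mathrm{pa}(c(k)))$. Let

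$$
P=\sum_{h=1}^H\pi_h\bigotimes_{j=1}^p\theta_j(h),\qquad\pi_h>0,\tag{2}
$$

be any latent class representation of $P$. Assume that the $H$ vectors $\bigotimes_{j\notin T}\theta_j(h)$ are linearly independent whenever $T$ is a singleton or one of $T_1,\dots,T_K$. Then $H=2^K$, and (2) is (1) with its terms reordered.

With more children, the assumption on the competitor becomes automatic.

**Corollary 1.** With $T_k$ as in Theorem 1, suppose the complement of $\bigcup_kT_k$ contains an $E$-pure child for every nonempty $E$. Then (1) is the only latent class representation of $P$ with at most $2^K$ classes.

### 3.2 Identifiability of the Multilayer Model

For an integer $s\ge1$, consider two conditions on a layer.

- **(C1$_s$)** Each latent variable has a pure child, and a strong edge to another child that has at most $s$ parents.
- **(C2$_s$)** Every nonempty set $E$ of latent variables has at least $s+2$ children that are $E$-pure.

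Call a layer *admissible* if it is regular and satisfies both conditions for some $s$. Call a pyramid admissible if all its layers are. The order $s$ need not be known and may vary between layers. Three pure children per latent variable give both conditions with $s=1$, so the pyramids in Theorem 4 of Gu and Dunson (2023) are admissible.

Two pyramids *agree through layer $n$* if, after permutations and flips within layers, they have the same widths, graphs and tables in layers $1,\dots,n$, and the same law of $\alpha^{(n)}$.

**Theorem 2 (Strict Identifiability).** Let two pyramids, of depths $M$ and $\bar M$, give the same law of $y$. They agree through layer $\min(M,\bar M)$ in each of the following cases.

- (a) Both are admissible.
- (b) For each $m\le\min(M,\bar M)$ there is an $s_m$ such that layer $m$ of the first satisfies (C1$_{s_m}$), and layer $m$ of the second is regular and satisfies (C2$_{s_m}$).
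- (c) Every latent variable of the first has three pure children, and the second has regular layers that are no wider than those of the first.

Part (a) is our main result. Part (b) shows that only the second condition is needed of the competitor. Part (c) recovers the conclusion of Gu and Dunson for the binary layers, with unrestricted competing graphs.

**Remark 1.** Their theorem also lists the law of the root among the identified quantities. This requires a condition on the number of root classes, such as the generic one in their Proposition 3(b). At equal depths we identify the law of $\alpha^{(M)}$, so any such condition applies unchanged.

**Example 1.** Arrange $K=n^2$ latent variables in a square grid, with $n$ even, and split them into pairs. Use one child for each variable, each pair, each row and each column, with all edges strong. The pairs give (C1$_2$).

For (C2$_2$), the anchors supply $|E|$ children that are $E$-pure. If $|E|=1$, there are three more. If $|E|=2$, two rows or two columns meet $E$ exactly once. If $|E|=3$, some row or column does. Thus $p=3K/2+2\sqrt K$ suffices, which is $170$ when $K=100$.

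Larger orders bring the ratio $p/K$ down to one.

**Proposition 2.** There is an absolute constant $C$ with the following property. For every $K\ge2$, some graph with $p\le K+C\sqrt{K\log K}$ children satisfies (C1$_s$) and (C2$_s$) for a common $s$ whenever its edges are strong.

Adding children preserves both conditions. Stacking these graphs therefore gives admissible pyramids of depth of order $\sqrt{p/\log p}$ above $p$ observed variables.

The leading term $K$ cannot be reduced for binary children and unrestricted $\nu$. The weights alone have $2^K-1$ free parameters, so identifying any table parameter as well requires $p\ge K+1$.

## 4 Identifiability of Logistic Pyramids

A layer with binary children is *logistic* if

$$
\operatorname{logit}\mathbb P(y_j=1\mid\alpha)=b_j+\sum_{k=1}^Kw_{jk}\alpha_k .
$$

Thus $g_{jk}=1$ exactly when $w_{jk}\neq0$. The nonzero coefficients may have any signs and may coincide.

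### 4.1 An Exact Condition for Designated Anchors

Suppose child $k$ is designated as the anchor of latent variable $k$, as in confirmatory factor analysis. Then $\mathbf G=(\mathbf I_K;\mathbf G^\star)$, with $\mathbf G^\star$ unknown. Let $N_k=\{j>K:g_{jk}=1\}$.

**Theorem 3 (Necessary and Sufficient Condition).** For a given $\mathbf G^\star$, the following are equivalent.

- (i) Every logistic layer with graph $(\mathbf I_K;\mathbf G^\star)$ is determined by $P$, up to flips, among all logistic layers with the same designated anchors.
- (ii) Every $N_k$ has at least two elements, and there are no $k\ne l$ with $N_k=N_l$ and $|N_k|=2$.

If (ii) fails, identifiability fails even when $\mathbf G^\star$ is known.

Three children shared by all latent variables satisfy (ii), however large $K$ is. For $K\ge2$, no $\mathbf G^\star$ with fewer than three rows does. The minimum number of children is therefore exactly $K+3$.

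**Remark 2.** Theorem 3 is false for unrestricted logistic competitors. Take $K=2$ and $\nu_{10}=\nu_{01}$, and let all children other than the anchors depend only on $\alpha_1+\alpha_2$. Code the anchors as $\pm1$, with conditional means $\rho(2\alpha_k-1)$, where $0<\rho<1$. In classes $10$ and $01$, replace the mean vectors $\pm(\rho,-\rho)$ by $\pm(t\rho,-\rho/t)$, with $t$ near $1$. This preserves $P$ and the additivity of the logits, but the anchors are no longer pure.

### 4.2 Unknown Anchors

A moderate number of additional children also determines where the anchors are.

**Theorem 4.** Suppose a logistic layer has an anchor for each of its $K$ latent variables. Suppose there is a set $J$ of other children such that each latent variable has at least three children in $J$, and any two latent variables share at most one child in $J$.

Let a logistic layer with $\bar K$ latent variables, each having a pure child, give the same $P$. Then $\bar K\ge K$. If $\bar K=K$, the two layers are equivalent.

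**Example 2.** Let $n=\lceil\sqrt K\rceil$ and label the latent variables by distinct pairs $(u,v)\in\mathbb Z_n^2$. Let $J$ contain one child for each value of $u$, of $v$, and of $u+v$. Theorem 4 then applies with $p=K+3n$.

Both theorems extend to all layers. In the next statement, the bottom layer may be a multinomial logit model with the parameter space of Gu and Dunson (2023), in which an edge has a nonzero coefficient for every nonbaseline category.

**Corollary 2.** Two logistic pyramids of depth $M$ with the same law of $y$ agree through layer $M$ in each of the following cases.

- (a) They have the same widths and designated anchors, and each layer of the first satisfies condition (ii) of Theorem 3.
- (b) Each layer of the first satisfies the graphical condition of Theorem 4. The layers of the second are no wider and have a pure child for every latent variable.
- (c) Each layer of both satisfies the graphical condition of Theorem 4.

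Part (a) permits $K_{m-1}=K_m+3$, and hence $\lfloor(p-1)/3\rfloor$ latent layers.

## 5 Discussion

Strict identifiability is compatible with layers of nearly equal width. The reason is that the redundancy needed to determine an anchor can be shared by many latent variables.

Three questions remain open. We do not know whether the second-order term in Proposition 2 can be reduced by a different identifiable class. We do not know whether $K+O(1)$ children suffice in the logistic model when the anchors must be located. Finally, our results concern population distributions, and the cost of narrow layers in sample size remains to be determined.

# Supplement: Technical Proofs

Distinct probability vectors are linearly independent. In particular, the two values of an anchor's table admit a pair of dual functionals. We use both facts repeatedly.

## S.1 Proof of Proposition 1

(a) Apply the hypothesis successively to $[K]$, $[K]\setminus\{k_1\}$, $[K]\setminus\{k_1,k_2\}$, and so on. This gives an ordering $k_1,\dots,k_K$ and children $j_n\in S$ such that $k_n\to j_n$ is strong and $\mathrm{pa}(j_n)\subseteq\{k_1,\dots,k_n\}$. These children are distinct.

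Fix $\alpha$. Choose a functional $f_n$ that equals one at $\lambda_{j_n}(\alpha)$ and zero at the value obtained by flipping $\alpha_{k_n}$. Apply $\bigotimes_nf_n$ to these children, and sum out the other children in $S$. This sends $v_S(\alpha)$ to one. If $\alpha'\neq\alpha$, let $n$ be the first index with $\alpha'_{k_n}\ne\alpha_{k_n}$. Then $f_n(\lambda_{j_n}(\alpha'))=0$, so $v_S(\alpha')$ is sent to zero. This proves independence.

(b) Put $F=\mathrm{pa}(j)$, and denote the two values of $\lambda_{a(l)}$ by $r_l(0)$ and $r_l(1)$. Write

$$
u_j\otimes\bigotimes_{l\in F}u_{a(l)}=\sum_{\alpha\in\{0,1\}^F}x_\alpha\,\lambda_j(\alpha)\otimes\bigotimes_{l\in F}r_l(\alpha_l).
$$

The left side is nonzero, so $u_{a(l)}=z_l(0)r_l(0)+z_l(1)r_l(1)$ for some coefficients that are not both zero. Applying the dual functionals gives

$$
x_\alpha\lambda_j(\alpha)=u_j\prod_{l\in F}z_l(\alpha_l).
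$$

Suppose $z_k(0)z_k(1)\ne0$. For $l\ne k$, choose $\alpha_l$ with $z_l(\alpha_l)\ne0$. Then $\lambda_j(\alpha)$ is proportional to $u_j$ for both values of $\alpha_k$. The two probability vectors are therefore equal, which is impossible because $k\to j$ is strong. ∎

## S.2 Proof of Theorem 1

Fix $k$ and $h$. By the independence assumption, some functional on the children outside $T_k$ isolates the $h$th term of (2). Applying it to (1) shows that $\bigotimes_{j\in T_k}\theta_j(h)\in U_{T_k}$. By Proposition 1(b), the probability vector $\theta_{a(k)}(h)$ is a value of $\lambda_{a(k)}$. Hence there is a unique pattern $\alpha(h)$ with $\theta_{a(k)}(h)=\lambda_{a(k)}(\alpha(h))$ for all $k$.

Fix $\alpha$. Apply the dual functionals of the anchors to (1) and (2), and then restore the common anchor factors. This yields

$$
\sum_{h:\,\alpha(h)=\alpha}\pi_h\bigotimes_{j=1}^p\theta_j(h)=\nu_\alpha v_{[p]}(\alpha).\tag{S.1}
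$$

The sum is nonempty because $\nu_\alpha>0$.

Let $f$ be any functional vanishing at $\lambda_j(\alpha)$, and apply it to factor $j$ of (S.1). Independence after deleting $j$ gives $f(\theta_j(h))=0$ for every $h$ in the sum. Thus $\theta_j(h)=\lambda_j(\alpha)$ for all $j$. All product vectors in the sum are now equal, so by independence there is only one. Its weight is $\nu_\alpha$. ∎

## S.3 Proof of Corollary 1

Let $S_1=\bigcup_kT_k$, which contains all anchors, and let $S_2$ be its complement. Proposition 1(a) applies to both sets. The $S_1\times S_2$ unfolding of $P$ therefore has rank $2^K$.

A representation with $H\le2^K$ must then have $H=2^K$, and its product vectors must be independent on each of $S_1$ and $S_2$. Deleting $T_k$ leaves $S_2$ intact, and deleting one child leaves $S_1$ or $S_2$ intact. Theorem 1 applies. ∎

## S.4 Proof of Theorem 2

Consider the bottom layers. In case (b), choose $c(k)$ with at most $s_1$ parents, so that $|T_k|\le s_1+1$. After deleting any $s_1+1$ or fewer children, the second layer retains an $E$-pure child for each nonempty set $E$ of its latent variables. Proposition 1(a) then verifies the assumption of Theorem 1.

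In case (a), call the layer with the smaller order the first. Since (C2$_{\bar s}$) implies (C2$_s$) for $s\le\bar s$, the same argument applies. In case (c), take $c(k)$ to be a second pure child. The third pure children verify the assumption of Corollary 1.

In every case the widths are equal, and there is a bijection $\beta\mapsto\alpha(\beta)$ with

$$
\bar\nu_\beta=\nu_{\alpha(\beta)},\qquad\bar\lambda_j(\beta)=\lambda_j(\alpha(\beta)).
$$

The table $\bar\lambda_{a(k)}$ takes two values, each on half of the patterns. By regularity it depends on a single coordinate $\beta_{\sigma(k)}$. Hence $\alpha_k(\beta)$ is either $\beta_{\sigma(k)}$ or $1-\beta_{\sigma(k)}$. Bijectivity forces $\sigma$ to be a permutation, so the layers are equivalent.

Relabel the second pyramid so that the bottom layers coincide. This preserves all hypotheses on higher layers. The two laws of $\alpha^{(1)}$ now agree, so we can repeat the argument with $\alpha^{(1)}$ as the children. Induction completes the proof. ∎

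## S.5 Proof of Proposition 2

Set $s=\lceil\sqrt{K/\log K}\rceil$ and $t=s+1$. Start with $\mathbf I_K$. Partition $[K]$ into $\lceil K/s\rceil$ sets of size at most $s$, and add their indicator rows. This gives (C1$_s$).

The anchors give (C2$_s$) for $|E|>t$. For each smaller nonempty $E$, it suffices to add $t$ rows that meet $E$ exactly once. For singletons, use $t$ all-one rows.

For $i=1,\dots,\lceil\log_2t\rceil$, draw

$$
n_i=\lceil12t+48\cdot2^i\log K\rceil
$$

rows with independent Bernoulli$(2^{-i})$ entries. If $2^{i-1}<|E|\le2^i$, a row meets $E$ exactly once with probability

$$
|E|2^{-i}(1-2^{-i})^{|E|-1}\ge\frac1{2e}>\frac16 .
$$

By the Chernoff bound, fewer than $n_i/12$ rows do so with probability at most $e^{-n_i/48}$. There are at most $K^{2^i}$ such sets, and $K^{2^i}e^{-n_i/48}\le e^{-t/4}<1$. Since $n_i/12\ge t$, a suitable choice of rows exists for each $i$.

The total number of rows is $K+\lceil K/s\rceil+O(t\log K)=K+O(\sqrt{K\log K})$. ∎

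## S.6 Proof of Theorem 3

Let $R$ be the set of children other than the anchors. Let $A_k$ be the invertible $2\times2$ matrix whose columns are the two laws of anchor $k$, and put $A=\bigotimes_kA_k$. For $j\in R$, define

$$
D_j=\operatorname{diag}\big(e^{b_j+\sum_kw_{jk}\alpha_k}\big)_\alpha=c_j\bigotimes_kD_{jk},\qquad D_{jk}=\operatorname{diag}(e^{-w_{jk}/2},e^{w_{jk}/2}),
$$

where $c_j>0$. For $S\subseteq R$, write $D_S=\prod_{j\in S}D_j$ and $D_{Sk}=\prod_{j\in S}D_{jk}$. Put

$$
\mu_\alpha=\nu_\alpha\Big/\prod_{j\in R}\big(1+e^{b_j+\sum_kw_{jk}\alpha_k}\big)>0.
$$

The slice of $P$ on which $y_R$ is the indicator of $S$ equals

$$
P(\,\cdot\,,1_S)=AD_S\mu.\tag{S.2}
$$

Sufficiency rests on the following lemma.

**Lemma S.1.** Let $\mu\in(\mathbb R^2)^{\otimes K}$ have no zero entry. Let $D_j$ be as above, with the sets $N_k=\{j\in R:w_{jk}\ne0\}$ satisfying (ii). Let $\widetilde D_j=\tilde c_j\bigotimes_k\widetilde D_{jk}$, where $\tilde c_j>0$ and

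$$
\widetilde D_{jk}=C_k^{-1}\operatorname{diag}(e^{-\bar w_{jk}/2},e^{\bar w_{jk}/2})\,C_k
$$

for real numbers $\bar w_{jk}$ and invertible real matrices $C_k$. If

$$
(D_j-\widetilde D_j)D_S\mu=0\qquad\text{whenever }j\notin S,\tag{S.3}
$$

then $\widetilde D_{jk}=D_{jk}$ for all $j$ and $k$.

*Proof.* **Step 1: reduction.** We use induction on $K$. If $K=1$, choose $i\in N_1\setminus\{j\}$. The vectors $\mu$ and $D_i\mu$ span $\mathbb R^2$, so $D_j=\widetilde D_j$. Comparing determinants gives the claim.

Let $K\ge2$. Call $k$ *reducible* if one coordinate row vector is a left eigenvector of all $\widetilde D_{jk}$, $j\in R$. Applying this vector to factor $k$ of (S.3) gives an instance of the lemma with $K-1$ factors. Hence $\widetilde D_{jl}=D_{jl}$ for all $l\ne k$. Any such $l$ is then reducible, which gives the equality for $k$ too.

It remains to derive a contradiction when no index is reducible. In that case $\bar N_k=\{j:\bar w_{jk}\ne0\}$ is nonempty for every $k$. The matrices $\widetilde D_{jk}$ with $j\in\bar N_k$ have the same eigenvectors, so both of their off-diagonal entries are nonzero. Steps 2–4 prove that

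$$
|N_k\setminus\{j\}|\le1\qquad\text{for all }k\text{ and all }j\in\bar N_k.\tag{S.4}
$$

Suppose instead that $j\in\bar N_k$, and that $i,i'$ are distinct elements of $N_k\setminus\{j\}$. Define

$$
\Gamma=\Big\{h\in SL_2(\mathbb R)^K:\ \big(\textstyle\bigotimes_lh_l\big)\mu\in\mathbb R\mu\Big\}.
$$

By (S.3), this group contains the four elements $g^S$, $S\subseteq\{i,i'\}$, with components

$$
g^S_l=D_{Sl}^{-1}\,D_{jl}^{-1}\widetilde D_{jl}\,D_{Sl}.
$$

We let $2\times2$ matrices act on $\mathbb C\cup\{\infty\}$ as Möbius maps. The map $g=g_k^\varnothing$ fixes neither $0$ nor $\infty$. Each $D_{Sk}$ is a dilation $z\mapsto t_Sz$ with $t_S>0$. Since $w_{ik}$ and $w_{i'k}$ are nonzero, the four numbers $t_S$ take at least three different values.

**Step 2: the four matrices $g_k^S$ preserve no common line in $\mathfrak{sl}_2(\mathbb R)$ under conjugation.** Suppose they preserve the line through $X\ne0$. The eigenlines of $X$ form a set $Z\subset\mathbb C\cup\{\infty\}$ of one or two points, closed under complex conjugation. Each $g_k^S$ preserves $Z$, so $g$ preserves every $t_SZ$.

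If $g^2$ is not the identity map, it has the same fixed points as $g$. It also fixes each $t_SZ$ pointwise. Thus $Z$ avoids $0$ and $\infty$, and $g$ has three fixed points. This is impossible.

Otherwise $g$ is a hyperbolic half-turn about a point $o$ of the upper half-plane. If $Z$ is nonreal, its upper point $z$ satisfies $t_Sz=o$ for all $S$, which is impossible. Hence $Z\subset\mathbb R\cup\{\infty\}$, and each $t_SZ$ is a pair of points exchanged by $g$. The geodesic joining that pair passes through $o$.

The geodesic with endpoints $Z$ therefore contains all the points $o/t_S$. At least three of these are distinct, and they lie on one ray from the origin. Geodesics are semicircles or vertical lines, so this one is the imaginary axis and $Z=\{0,\infty\}$. Now $\widetilde D_{jk}=D_{jk}g$ exchanges $0$ and $\infty$, so its trace is zero. This contradicts the positivity of its eigenvalues.

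**Step 3: $\Gamma$ normalizes a diagonal copy of $\mathfrak{sl}_2$.** The group $\Gamma$ is real algebraic, so it has finitely many connected components (Whitney, 1957). Let $\mathfrak g$ be its Lie algebra. The projection of $\mathfrak g$ to factor $k$ is invariant under all $g_k^S$.

If this projection has dimension one or two, then it or its orthogonal complement under the trace form is an invariant line. If it is zero, the image of $\Gamma$ in factor $k$ is finite. That image is then conjugate to a subgroup of $SO(2)$ and again preserves a line. By Step 2, the projection must be all of $\mathfrak{sl}_2$.

Let $\mathfrak a$ be an ideal of $\mathfrak g$ of least dimension among those with nonzero projection to factor $k$. That projection is onto, because $\mathfrak{sl}_2$ is simple. Minimality gives $[\mathfrak a,\mathfrak a]=\mathfrak a$. Proper subalgebras of $\mathfrak{sl}_2$ are solvable, so each projection of $\mathfrak a$ is zero or onto. Let $W$ be the set of factors where it is onto.

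For $l\in W$, the kernel $\mathfrak n_l\subset\mathfrak a$ of the $l$th projection is a smaller ideal of $\mathfrak g$. By minimality, $\mathfrak n_l\subseteq\mathfrak n_k$. Both have codimension three in $\mathfrak a$, so they are equal. An element of $\mathfrak n_k$ thus vanishes in every factor, and all these kernels are zero.

Every automorphism of $\mathfrak{sl}_2(\mathbb R)$ is conjugation by an element of $GL_2(\mathbb R)$. Consequently

$$
\mathfrak a=\{(u_lXu_l^{-1})_{l\in W}:X\in\mathfrak{sl}_2(\mathbb R)\}
$$

for some matrices $u_l$ with $u_k=I$, the components outside $W$ being zero.

For $h\in\Gamma$, let $\mathfrak a'=h\mathfrak ah^{-1}$. The ideal $\mathfrak a\cap\mathfrak a'$ contains $[\mathfrak a,\mathfrak a']$, which projects onto factor $k$. Minimality gives $\mathfrak a'=\mathfrak a$, and hence

$$
u_l^{-1}h_lu_l=\pm h_k\qquad(h\in\Gamma,\ l\in W).\tag{S.5}
$$

Finally, $\mathfrak g$ acts on $\mu$ by scalars, so $\mathfrak a=[\mathfrak a,\mathfrak a]$ annihilates $\mu$.

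**Step 4: proof of (S.4).** Fix $l\in W$ and put $Y=u_l^{-1}D_{il}u_l$. Let $S$ be $\varnothing$ or $\{i'\}$. Applying (S.5) to $g^S$ and $g^{S\cup\{i\}}$ gives

$$
Y^{-1}g_k^SY=\pm D_{ik}^{-1}g_k^SD_{ik}.
$$

Thus $YD_{ik}^{-1}$ commutes in $PSL_2(\mathbb R)$ with both $g$ and $D_{i'k}^{-1}gD_{i'k}$.

The fixed-point sets of these two maps are finite nonempty subsets of $\mathbb C\setminus\{0\}$, related by a nontrivial positive dilation. They are therefore different. Commuting nonidentity elements of $PSL_2(\mathbb R)$ have the same fixed points (Katok, 1992, Theorem 2.3.2). It follows that $Y=\pm D_{ik}$, and positivity of the traces gives $Y=D_{ik}$.

Hence $(\log D_{il})_{l\in W}$ belongs to $\mathfrak a$. It acts on $\mu$ as the diagonal matrix with entries $\sum_{l\in W}w_{il}(\alpha_l-\tfrac12)$. This matrix is nonzero because $w_{ik}\ne0$, so it cannot annihilate a vector with no zero entry. The contradiction proves (S.4).

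**Step 5: conclusion.** By (S.4) and (ii), every $N_k$ has exactly two elements and contains $\bar N_k$, and these pairs are distinct. Fix $k$ and $j\in\bar N_k$, and let $F=\{l:j\in N_l\}$. Both $D_j$ and $\widetilde D_j$ act only on the factors in $F$. For $l\in F$, write $N_l=\{j,j_l\}$. The $j_l$ are distinct, so $l$ is the only parent of $j_l$ in $F$.

Restrict (S.3) to the entries with $\alpha_l=0$ for all $l\notin F$, and let $\mu'$ be the restriction of $\mu$. Taking $S\subseteq\{j_l:l\in F\}$ shows that $D_j-\widetilde D_j$ annihilates

$$
\Big(\bigotimes_{l\in F}D_{j_l,l}^{\,\epsilon_l}\Big)\mu'\qquad\text{for all }\epsilon\in\{0,1\}^F.
$$

The matrices in parentheses span all diagonal matrices, and $\mu'$ has no zero entry. These vectors therefore span $(\mathbb R^2)^{\otimes F}$, and $D_j=\widetilde D_j$. A Kronecker product of invertible matrices determines its factors up to scalars, so $\widetilde D_{jk}$ is diagonal. This contradicts Step 1. ∎

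**Sufficiency in Theorem 3.** Mark the competitor's quantities with bars. Put $C_k=\bar A_k^{-1}A_k$, $C=\bigotimes_kC_k$ and $\widetilde D_j=C^{-1}\bar D_jC$. Equation (S.2) gives $\bar\mu=C\mu$ and $D_S\mu=\widetilde D_S\mu$ for all $S$. This implies (S.3).

By the lemma, $\bar D_{jk}C_k=C_kD_{jk}$. For $j\in N_k$, the matrix $D_{jk}$ has distinct eigenvalues, so $C_k$ has one nonzero entry in each row and column. Its columns sum to one, so it is a permutation matrix.

After flips we have $C_k=I$ for all $k$. Then $\bar A_k=A_k$, $\bar\mu=\mu$ and $\bar w_{jk}=w_{jk}$. The identity $\bar D_j\mu=D_j\mu$ gives $\bar b_j=b_j$, and hence $\bar\nu=\nu$.

**Necessity in Theorem 3.** Choose $\nu$ so that $\mu$ is a product vector. Write $x$ for the anchors and $y$ for the other children. Then $P(x,y)=e^{b\cdot y}\prod_kQ_k(x_k,y_{N_k})$, where each factor has the form

$$
Q_k(x_k,y_{N_k})=e^{b'_k\cdot y_{N_k}}\sum_{t=0}^1m_{kt}\,A_k(x_k,t)\,e^{t\sum_{j\in N_k}w_{jk}y_j},\qquad m_{kt}>0.\tag{S.6}
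$$

Conversely, any probability law of this product form comes from a logistic layer with these anchors and slopes.

Suppose $|N_k|\le1$. Then $Q_k=A_kV$, where $V$ is a positive matrix with two rows and at most two columns. Every such $V$ can be written in the form used in (S.6). Replace $A_k$ by a nearby stochastic matrix $A_k'$, and replace $V$ by $(A_k')^{-1}A_kV$. This gives infinitely many layers with the same law and graph.

Suppose instead that $N_k=N_l=\{j,j'\}$ with $k\ne l$. Formula (S.6) is a continuous map from an open subset of $\mathbb R^8$ to $\mathbb R^8$. It is locally injective by the sufficiency argument with $K=1$, which did not use the normalization of $\mu$. By invariance of domain, it is a local homeomorphism.

For small $\varepsilon$, the arrays $Q_ke^{\varepsilon y_jy_{j'}}$ and $Q_le^{-\varepsilon y_jy_{j'}}$ therefore have the form (S.6) with nearby parameters. Substituting them preserves $P$ and the graph. For $\varepsilon\ne0$, the first array is not $Q_k$ times the exponential of an affine function of $y$. So at least one of $A_k$, $w_{jk}$, $w_{j'k}$ and $m_{k1}/m_{k0}$ changes.

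In both cases there are different layers arbitrarily close to the original with the same law. Only finitely many layers are flips of the original, so (i) fails. ∎

## S.7 Proof of Theorem 4

Choose a set $\bar I$ of $\bar K$ anchors for the competitor. We claim that $\bar I$ contains a pure child of every true latent variable. Suppose this fails for $k$, and put $i=a(k)$. Let $P_x$ be the slice of $P$ at $y_i=x$.

Since $i\notin\bar I$, equation (S.2) for the competitor gives

$$
P_1=c\Big(\bigotimes_{j\ne i}L_j\Big)P_0,\qquad c>0.\tag{S.7}
$$

Each $L_j$ is diagonalizable with positive eigenvalues, and $L_j=I$ for $j\notin\bar I$. In particular, $L_j$ and $L_j^2$ have the same eigenvectors. If $L_j$ permutes a set of at most two lines, it therefore fixes each of them. Below, parents and tables refer to the true layer.

**Step 1: the other anchors.** Fix $l\ne k$. Choose $j\in J$ that is a child of $l$ but not of $k$. Put $F=\mathrm{pa}(j)$, $T=\{j\}\cup a(F)$ and $S=[p]\setminus(T\cup\{i\})$. The set $S$ contains an $E$-pure child for every nonempty $E$:

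- If $E\not\subseteq F\cup\{k\}$, use the anchor of an element of $E$ outside that set.
- If $E=\{k\}$, use a child of $k$ in $J$.
- Otherwise, take $l'\in E\cap F$. It has two children in $J\setminus\{j\}$. Neither has another parent in $F$, and at most one is a child of $k$. So one of them is $E$-pure.

Each $P_x$ is a combination of the tensors $v_T(\alpha)\otimes v_S(\alpha)$ with positive coefficients. By Proposition 1(a), the $T\times S$ unfoldings of $P_0$ and $P_1$ both have column space $U_T$. Thus (S.7) shows that $\bigotimes_{j'\in T}L_{j'}$ preserves $U_T$. By Proposition 1(b), $L_{a(l)}$ permutes the lines through the two values of $\lambda_{a(l)}$. Both values are therefore eigenvectors.

**Step 2: the remaining children.** Let $R$ be the set of children other than the true anchors. Fix a pattern $\gamma$ of all latent variables except $k$. Apply to $P_x$ the dual functionals of their anchors that select $\gamma$. The result is

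$$
Q_x=\sum_{t=0}^1\nu_{(t,\gamma)}\,\mathbb P(y_i=x\mid\alpha_k=t)\,v_R(t,\gamma).
$$

By Step 1, these functionals are left eigenvectors of the matrices $L_{a(l)}$. Hence $Q_1$ is a positive multiple of $(\bigotimes_{j\in R}L_j)Q_0$.

A sum of two product tensors whose factors are nonproportional in at least three positions has a unique two-term decomposition. This is the rank-two case of Kruskal's (1977) theorem. It applies to $Q_1$, because $k$ has three children in $J$. Thus each $L_j$, $j\in R$, permutes the lines through $\lambda_j(0,\gamma)$ and $\lambda_j(1,\gamma)$. Since $\gamma$ was arbitrary, every value of $\lambda_j$ is an eigenvector of $L_j$.

If $j\in R$ is a pure child of $k$, then $j\notin\bar I$ and $L_j=I$. If it is a child of $k$ with several parents, then $L_j$ has three pairwise nonproportional eigenvectors and is scalar. If it is not a child of $k$, then $\lambda_j(0,\gamma)=\lambda_j(1,\gamma)$.

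It follows that $v_R(0,\gamma)$ and $v_R(1,\gamma)$ are eigenvectors of $\bigotimes_{j\in R}L_j$ with the same eigenvalue. So $Q_1$ is proportional to $Q_0$. The two product vectors are independent, so the odds of $y_i$ do not depend on $\alpha_k$. This contradiction proves the claim, and hence $\bar K\ge K$.

**Step 3: equal widths.** If $\bar K=K$, then $\bar I$ is a set of anchors for both layers. Every true latent variable has at least four children, and exactly one of them lies in $\bar I$. Condition (ii) of Theorem 3 therefore holds for these anchors, and the layers are equivalent. ∎

## S.8 Proof of Corollary 2

First suppose the observations are binary. Apply Theorem 3 to the bottom layer in case (a), and Theorem 4 in case (b). In case (c), apply Theorem 4 in both directions to see that the widths agree. The bottom layers are equivalent in all three cases, and in case (a) they differ only by flips. After relabeling, the hypotheses on the next layer are intact, and we proceed upward as in Section S.4.

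For a multinomial bottom layer, let $\eta_{jc}(\alpha)$ be the log-odds of category $c$ against category $d_j$. Put $m_\alpha=\nu_\alpha\prod_j\mathbb P(y_j=d_j\mid\alpha)$, so that

$$
P(y)=\sum_\alpha m_\alpha\prod_je^{\eta_{j,y_j}(\alpha)}.
$$

Conditioning on $y_j\in\{1,d_j\}$ for all $j$ gives a binary logistic layer with the same graph. The probability of this event is known from $P$. The binary case therefore identifies all $\eta_{j1}$ and all $m_\alpha$, up to equivalence.

Now fix $y_j=c$ and keep the restriction on the other children. The resulting array is

$$
\sum_\alpha m_\alpha e^{\eta_{jc}(\alpha)}\bigotimes_{i\ne j}\big(1,e^{\eta_{i1}(\alpha)}\big).
$$

Every nonempty $E$ has at least two $E$-pure children, so these product vectors are independent by Proposition 1(a). This identifies every $\eta_{jc}$, and then $\nu$. The higher layers are binary and are handled as before. ∎
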